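# A Short Proof of the Large Deviations Asymptotic for Simulation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha(c)$ be the average of the simulation outputs completed within $c$ units of computer time, where the outputs and their generation times are random and may be dependent. Glynn and Juneja (2013) found the exponential decay rate of the tail probabilities of $\alpha(c)$, assuming a Gärtner–Ellis type condition and the existence of a suitable root of two equations. We give a short, self-contained proof of their theorem. The upper bound is a summed Markov inequality, and the lower bound is a law of large numbers under an exponential change of measure. No large deviations theorem is invoked. The proof also shows that their requirement of super-exponential output tails can be removed when their other hypotheses are kept.

**Keywords:** *Simulation, Large Deviations, Change of Measure*

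## 1 Introduction

A simulation run on a fixed computer budget $c$ averages a random number of outputs, and that number is generally correlated with the outputs themselves. Let $\alpha(c)$ be the resulting estimator of a quantity $\alpha$. The main theorem of Glynn and Juneja (2013, Theorem 1) identifies the decay rate of each tail of $\alpha(c)$, under a Gärtner–Ellis type condition on the partial sums and a root condition on the limiting cumulant generating function. It thereby supplies the constant in

$$\frac1c\log P(|\alpha(c)-\alpha|>\epsilon)\to -I(\epsilon) \tag{1}$$

as $c\to\infty$, which they propose as a measure of efficiency. A preliminary version of their work is Glynn and Juneja (2008); our comparisons are with the 2013 text.

Their upper bound splits the probability into three terms, using a cutoff proportional to $c$ and a shifted threshold. Their lower bound is a main term minus two error terms, and it requires two applications of the Gärtner–Ellis theorem and a comparison of the resulting variational problems. In both halves, a short block of unusual outputs must be shown to be less likely than the rare event itself. This is why they assume super-exponential tails.

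Two observations remove all of these error terms. For the upper bound, the output that is unfinished at time $c$ never enters the estimator, so only its generation time needs to be controlled. For the lower bound, we pass to a measure under which the rare event is typical. An exceptional event then only needs to have probability tending to zero, and its rate is irrelevant. We obtain the whole theorem, for both tails and dependent observations, under weaker hypotheses.

The individual tools are classical. Exponential tilting is the usual route to the Gärtner–Ellis lower bound (Dembo and Zeitouni 1998, Section 2.3). The closest model for our argument is Glynn and Whitt (1994b), who treat waiting-time tails by summing exponential bounds and proving a weak law under tilted measures. We pass to a random index by the sandwich argument of renewal theory (see Asmussen 2003). The split into positive and negative parts and the use of a short extra block both come from Glynn and Juneja (2013), who apply the block to the outputs and also use tilting in the independent case.

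Related work on inverse and cumulative processes includes Glynn and Whitt (1994a) for counting processes, Puhalskii and Whitt (1997) and Duffy and Rodgers-Lee (2004) for sample-path large deviations, and Duffy and Metcalfe (2005) for bounded variables. Zamparo (2023) gives very general results for independent and identically distributed (iid) pairs. These papers start from different hypotheses, and none of their results is used here.

Section 2 contains the assumptions and the entire proof. Section 3 illustrates the tail conditions with two iid examples, and Section 4 records some by-products of the argument.

## 2 The General Result

Let $((X_n,\tau_n):n\ge1)$ be a sequence of random vectors, where $X_n$ is the $n$th output and $\tau_n>0$ is the time spent generating it. Write $S_n$, $S_n^+$, $S_n^-$ and $T_n$ for the sums over $1\le i\le n$ of $X_i$, $\max(X_i,0)$, $\max(-X_i,0)$ and $\tau_i$, respectively. Then $S_n=S_n^+-S_n^-$, and each coordinate of

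$$\xi_n=(S_n^+,S_n^-,T_n)$$

is non-decreasing in $n$. Let $N(c)=\sup\{n\ge0:T_n\le c\}$. The estimator is $\alpha(c)=S_{N(c)}/N(c)$ if $1\le N(c)<\infty$, and $\alpha(c)=0$ otherwise.

**A1.** There are an open convex set $\mathcal N\subseteq\mathbb R^3$ and a function $\tilde\psi:\mathcal N\to\mathbb R$ such that:

i.) for $m\in\{1,2\}$, $0=t_0<\dots<t_m$ and $\beta_1,\dots,\beta_m\in\mathcal N$,

$$\lim_{r\to\infty}\frac1r\log E\exp\Big(\sum_{i=1}^m\beta_i\cdot(\xi_{\lfloor rt_i\rfloor}-\xi_{\lfloor rt_{i-1}\rfloor})\Big)=\sum_{i=1}^m(t_i-t_{i-1})\tilde\psi(\beta_i);$$

ii.) $\tilde\psi$ is continuously differentiable, and $\psi(\theta,\eta)\triangleq\tilde\psi(\theta,-\theta,\eta)$ is strictly convex on the open convex set $\mathcal D\triangleq\{(\theta,\eta):(\theta,-\theta,\eta)\in\mathcal N\}$;

iii.) $0\in\mathcal N$.

Each part follows from the corresponding part of Glynn and Juneja's A1. They require i.) for every $m$, take $\tilde\psi$ to be strictly convex and twice continuously differentiable on $\mathcal N$, and assume that $[0,\infty)^2\times\{0\}\subseteq\mathcal N$. The last requirement is their super-exponential tail condition.

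Denote the partial derivatives of $\psi$ by $\psi_\theta$ and $\psi_\eta$, and put $\alpha=\psi_\theta(0,0)$. By i.), $\psi(\theta,\eta)=\lim_n n^{-1}\log E\exp(\theta S_n+\eta T_n)$. Hence $\psi(0,0)=0$ and $\psi$ is non-decreasing in $\eta$. Strict convexity then gives $\psi_\eta>0$ throughout $\mathcal D$.

We first find the limit of the estimator under an exponential tilt.

**Proposition 1** *Assume* **A1**. *Fix $(\theta,\eta)\in\mathcal D$, put $\mu=\psi_\theta(\theta,\eta)$ and $\gamma=\psi_\eta(\theta,\eta)$, and let $t>1/\gamma$. For $c$ large enough that the denominator below is finite, define a probability measure $Q_c$ by*

$$\frac{dQ_c}{dP}=L_c\triangleq\frac{\exp(\theta S_{\lfloor tc\rfloor}+\eta T_{\lfloor tc\rfloor})}{E\exp(\theta S_{\lfloor tc\rfloor}+\eta T_{\lfloor tc\rfloor})}.$$

*Then, in $Q_c$-probability as $c\to\infty$,*

$$\alpha(c)\to\mu\qquad\text{and}\qquad \frac1c\log L_c\to t\,(\theta\mu+\eta\gamma-\psi(\theta,\eta)).$$

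*Proof.* Put $\beta=(\theta,-\theta,\eta)$ and $g=\nabla\tilde\psi(\beta)$, so that $\mu=g_1-g_2$ and $\gamma=g_3$. Let $0<s\le t$ and $\beta+h\in\mathcal N$. Apply **A1** i.) with times $s,t$ and parameters $\beta+h,\beta$ (a single block if $s=t$), and divide by the denominator of $L_c$. This gives

$$\frac1c\log E_{Q_c}\exp(h\cdot\xi_{\lfloor sc\rfloor})\to s\,(\tilde\psi(\beta+h)-\tilde\psi(\beta)).$$

Take $h=\lambda e$, where $e$ is plus or minus a coordinate vector and $\lambda>0$. For $\delta>0$, Markov's inequality yields

$$\limsup_{c\to\infty}\frac1c\log Q_c\big(e\cdot(\xi_{\lfloor sc\rfloor}/c-sg)\ge\delta\big)\le s\big(\tilde\psi(\beta+\lambda e)-\tilde\psi(\beta)-\lambda e\cdot g\big)-\lambda\delta.$$

The right side is $o(\lambda)-\lambda\delta$, which is negative for small $\lambda$. Therefore

$$\xi_{\lfloor sc\rfloor}/c\to sg\quad\text{in $Q_c$-probability, for each } 0<s\le t. \tag{2}$$

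The case $s=t$ gives the limit of $c^{-1}\log L_c$.

Now let $0<s<1/\gamma<s'\le t$. By (2), $Q_c(T_{\lfloor sc\rfloor}\le c<T_{\lfloor s'c\rfloor})\to1$. On this event,

$$\lfloor sc\rfloor\le N(c)\le\lfloor s'c\rfloor\qquad\text{and so}\qquad\xi_{\lfloor sc\rfloor}\le\xi_{N(c)}\le\xi_{\lfloor s'c\rfloor}$$

coordinatewise. Since $s$ and $s'$ may be taken arbitrarily close to $1/\gamma$, (2) shows that $N(c)/c\to1/\gamma$ and $\xi_{N(c)}/c\to g/\gamma$ in $Q_c$-probability. Thus $\alpha(c)\to g_1-g_2=\mu$. ∎

When $\theta=\eta=0$ we have $Q_c=P$, so $\alpha(c)$ is consistent for $\alpha$. In that case (2) also shows that the increasing sequence $T_n$ tends to infinity in probability, and hence almost surely. So $N(c)<\infty$ almost surely.

The second assumption is Glynn and Juneja's A2, unchanged.

**A2.** For the given $a\in\mathbb R$, there is a pair $(\theta^*,\eta^*)=(\theta^*(a),\eta^*(a))$ such that:

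i.) $(\theta^*,\eta^*)\in\mathcal D$;

ii.) $\psi(\theta^*,\eta^*)=\theta^*a$;

iii.) $\psi_\theta(\theta^*,\eta^*)=a$;

iv.) $(0,\eta^*)\in\mathcal D$.

If $a\ne\alpha$, then $(\theta^*,\eta^*)\neq(0,0)$ by iii.). At each of these two points, $\psi$ lies strictly above its tangent plane at the other. By ii.) and iii.), these two inequalities read

$$0>-\eta^*\psi_\eta(\theta^*,\eta^*),\qquad\theta^*a>\theta^*\alpha+\eta^*\psi_\eta(0,0).$$

Because $\psi_\eta>0$, it follows that

$$\eta^*>0\qquad\text{and}\qquad\theta^*(a-\alpha)>0. \tag{3}$$

**Theorem 1** *Under* **A1** *and* **A2**,

$$\lim_{c\to\infty}\frac1c\log P(\alpha(c)\ge a)=-\eta^*(a)\quad\text{if } a>\alpha,$$

$$\lim_{c\to\infty}\frac1c\log P(\alpha(c)\le a)=-\eta^*(a)\quad\text{if } a<\alpha.$$

*The same limits hold with strict inequalities inside the probabilities.*

*Proof.* By (3), the event in both cases is $A_c=\{\theta^*(\alpha(c)-a)\ge0\}$, and its strict version is $A_c^\circ=\{\theta^*(\alpha(c)-a)>0\}$. It suffices to bound $P(A_c)$ from above and $P(A_c^\circ)$ from below.

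*Upper bound.* Take $\eta\in(0,\eta^*)$ close enough to $\eta^*$ that $(\theta^*,\eta)\in\mathcal D$. By **A2** iv.) and convexity, $(0,\eta)\in\mathcal D$ as well. Since $\psi(\theta^*,\eta)<\psi(\theta^*,\eta^*)=\theta^*a$, there is a $\rho>0$ for which

$$\kappa\triangleq\psi(\theta^*,\eta)-\theta^*a+\rho\,\psi(0,\eta)<0.$$

Put

$$b_n=E\exp\big(\theta^*(S_n-na)+\eta T_{\lfloor(1+\rho)n\rfloor}\big).$$

Condition **A1** i.), with times $1,1+\rho$ and parameters $(\theta^*,-\theta^*,\eta)$, $(0,0,\eta)$, gives $n^{-1}\log b_n\to\kappa<0$. With a single block, it shows that $Ee^{\eta T_n}<\infty$ for large $n$. We may therefore fix an integer $k\ge1/\rho$, not depending on $c$, such that

$$K\triangleq Ee^{\eta T_k}+\sum_{n\ge k}b_n<\infty.$$

If $N(c)<k$, then $T_k>c$. If $A_c$ occurs and $N(c)=n\ge k$, then $\theta^*(S_n-na)\ge0$ and $T_{\lfloor(1+\rho)n\rfloor}\ge T_{n+1}>c$. By Markov's inequality,

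$$P(A_c)\le P(T_k>c)+\sum_{n\ge k}P\big(\theta^*(S_n-na)+\eta T_{\lfloor(1+\rho)n\rfloor}>\eta c\big)\le Ke^{-\eta c}. \tag{4}$$

Hence $\limsup_c c^{-1}\log P(A_c)\le-\eta$, and we let $\eta\uparrow\eta^*$.

*Lower bound.* Take $\theta=\lambda\theta^*$, with $\lambda>1$ close enough to $1$ that $(\theta,\eta^*)\in\mathcal D$. Apply Proposition 1 at $(\theta,\eta^*)$ with any $t>1/\gamma$, and write $J=\theta\mu+\eta^*\gamma-\psi(\theta,\eta^*)$. Since $\psi_\theta(\cdot,\eta^*)$ is strictly increasing and equals $a$ at $\theta^*$, we have $\theta^*(\mu-a)>0$. So for each $\delta>0$, the event

$$B_c=A_c^\circ\cap\{L_c\le e^{c(tJ+\delta)}\}$$

satisfies $Q_c(B_c)\to1$. Moreover,

$$P(A_c^\circ)\ge P(B_c)=E_{Q_c}[L_c^{-1};B_c]\ge e^{-c(tJ+\delta)}Q_c(B_c).$$

Letting $c\to\infty$, and then $\delta\downarrow0$ and $t\downarrow1/\gamma$, we obtain

$$\liminf_{c\to\infty}\frac1c\log P(A_c^\circ)\ge-\frac J\gamma=-\eta^*-\frac{\theta\mu-\psi(\theta,\eta^*)}{\gamma}.$$

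As $\lambda\downarrow1$, the last numerator tends to $\theta^*a-\psi(\theta^*,\eta^*)=0$, while $\gamma\to\psi_\eta(\theta^*,\eta^*)>0$. The right side therefore tends to $-\eta^*$. ∎

In particular, suppose that $\epsilon>0$, that **A1** holds, and that **A2** holds at both $a=\alpha+\epsilon$ and $a=\alpha-\epsilon$. Adding the two strict tails gives (1) with

$$I(\epsilon)=\min(\eta^*(\alpha+\epsilon),\eta^*(\alpha-\epsilon)).$$

## 3 The Tail Conditions for Terminating Simulations

Suppose that the pairs $(X_i,\tau_i)$ are iid, that their law is not supported on a line, and that $E\exp(\delta|X_1|+\delta\tau_1)<\infty$ for some $\delta>0$. Let $\tilde\psi(\beta)=\log E\exp(\beta\cdot\xi_1)$, and let $\mathcal N$ be the interior of the set on which this is finite. Then **A1** holds, by independence and the usual smoothness and convexity of cumulant generating functions. Since $e^{\delta|x|}\le e^{\delta x}+e^{-\delta x}$, the set $\mathcal D$ is the interior of $\{(\theta,\eta):E\exp(\theta X_1+\eta\tau_1)<\infty\}$.

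**Example 1.** Let $X_1$ and $\tau_1$ be independent exponential variables with mean one. Then $\alpha=1$ and $\psi(\theta,\eta)=-\log(1-\theta)-\log(1-\eta)$ for $\theta,\eta<1$. For each positive $a\ne1$, **A2** holds with

$$\theta^*=1-1/a,\qquad\eta^*=1-ae^{1-a}.$$

Theorem 1 thus gives the rates of both tails, although the super-exponential condition fails.

**Example 2.** Condition **A2** iv.) cannot be omitted from Theorem 1. Let $\tau_1$ be exponential with mean one, and let $X_1=Z-\tau_1$, where $Z$ is an independent standard normal variable. Then $\alpha=-1$ and

$$\psi(\theta,\eta)=\theta^2/2-\log(1+\theta-\eta),\qquad\eta<1+\theta.$$

For $a=1$, the pair $(\theta^*,\eta^*)=(2,2)$ satisfies **A2** i.)–iii.). However, for $c\ge1$,

$$P(\alpha(c)\ge1)\ge P(X_1\ge1,\ \tau_1\le1,\ \tau_2>c)=P(X_1\ge1,\ \tau_1\le1)\,e^{-c},$$

so the decay rate is not $\eta^*=2$. Here one long replication uses up the budget, which is the mechanism Glynn and Juneja (2013) describe in motivating iv.).

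## 4 Concluding Remarks and Discussion

The proof of Theorem 1 uses only Markov's inequality, elementary convexity and a change of measure. We end with three comments.

1. Inequality (4) holds for every budget. Under **A1** and **A2** with $a\neq\alpha$, each $\eta<\eta^*$ admits a finite constant $K$ such that $P(A_c)\le Ke^{-\eta c}$ for all $c\ge0$.

2. If the super-exponential condition $[0,\infty)^2\times\{0\}\subseteq\mathcal N$ is retained, then **A2** iv.) can be dropped instead. It was used only to place $(0,0,\eta)$ in $\mathcal N$ in the upper bound. With $p=\eta/\eta^*$ and $w=p|\theta^*|/(1-p)$, the point
$$\beta'=p\,(\theta^*,-\theta^*,\eta^*)+(1-p)(w,w,0)$$
lies in $\mathcal N$ and dominates $(0,0,\eta)$ coordinatewise. The increments of $\xi_n$ are non-negative, so replacing $(0,0,\eta)$ by $\beta'$ can only increase $b_n$ and $Ee^{\eta T_k}$. The upper bound then goes through with $\tilde\psi(\beta')$ in place of $\psi(0,\eta)$.

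3. Our argument concerns logarithmic asymptotics. It does not give the prefactor that Glynn and Juneja (2013, Theorem 2) obtain separately for iid pairs with a bounded density.
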